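\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\am}{a_{\mathrm{mar}}}
\newcommand{\ab}{a_{\mathrm{blk}}}

\title{The Critical Statistical Depth of Natural Type Selection\\ with Markov Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
``Natural type selection'' (NTS) regenerates a random lossy codebook by maximum likelihood, without smoothing, from $K$ codewords of length $L$ that have ``$d$-matched'' the source. Elshafiy and Rose proposed to replace its block codebooks, built from super-symbols of length $M$, by Markov codebooks of order $M$. This paper asks how large the statistical depth $K$ must then be. We let $M\to\infty$, with $L$ superlinear and subexponential in $M$, and start from a positive memoryless codebook. For finite Markov sources with positive transitions, at distortions near which $R(d)$ is not affine, we find the exact exponent of $K$ below which the first iteration irreversibly removes every optimal code from the support. It is a cross-entropy rather than a rate. For a memoryless source started at a unique, positive optimum $Q^*$, the Markov algorithm needs depth $e^{MH(Q^*)}$, whereas the block algorithm needs only $e^{MR(d)}$. For the uniform $q$-ary source, with Hamming distortion and a uniform start, we then obtain the exact rate of the first regenerated codebook when $KL\sim\lambda q^M$. There are explicit constants $\lambda_1<\lambda_2$ such that a typical source word has no match below $\lambda_1$, the rate is finite but suboptimal between them, and the rate is exactly $R(d)$ from $\lambda_2$ on. For a binary source at rate $1/2$ bit, these thresholds are about $1.22$ and $1.53$ observations per state.
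\end{abstract}

\section{Introduction}

A random codebook attains the rate-distortion bound only if it is drawn from the right distribution, which in general differs from that of the source. Zamir and Rose \cite{ZR} showed that this distribution can be learned during coding. The first codeword to satisfy the distortion constraint has a better type than the codebook it came from, and regenerating the codebook from that type imitates a step of the Blahut algorithm. This ``natural type selection'' (NTS) was extended to parametric codebooks in \cite{KZ}. In \cite{ENR} the update became a maximum likelihood (ML) estimate from $K$ matching codewords, where $K$ is called the statistical depth. Sources with memory were treated in \cite{ENZR} by means of super-symbols of length $M$.

Since the super-alphabet grows exponentially with $M$, Elshafiy and Rose \cite{ER} proposed instead to fit a Markov chain of order $M$ to the matching codewords. Their analysis keeps $M$ fixed while the training data grow, as do the earlier ones. It therefore does not tell a designer how much data a given order requires. The question matters because estimation errors in NTS can be permanent. A transition that is missing from one training set gets probability zero, never appears in a codeword again, and can never be selected again. There are three natural guesses. One might have to see all the states, or the roughly $e^{MH}$ typical states, where $H$ is the entropy rate of the reproduction, or only the $e^{MR(d)}$ states that a good code needs.

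We show that entropy governs the Markov algorithm, while rate suffices for the block algorithm. Theorem 1 gives the exact exponent of $K$ at which an optimal code survives the first Markov iteration. It covers Markov sources with positive transitions and positive memoryless starts, away from affine pieces of $R(d)$. Theorem 2 specializes to a memoryless source started at its optimum, where the exponents are $H(Q^*)$ and $R(d)$. Thus, at equal $M$, the Markov algorithm can need exponentially more data than the algorithm it replaces. Theorem 3 resolves the transition for the uniform source with Hamming distortion. The first regenerated codebook passes through three phases, and it is already optimal when each state has been seen a bounded number of times on average.

Entropy thresholds are known for the different problem of estimating a process. Marton and Shields \cite{MS} established one for empirical block distributions, Gagie \cite{Gagie} studied empirical entropy at logarithmic orders, and Skorski \cite{Skorski} recently found the sample exponent for learning a class of binary finite-memory sources. The loss of rare patterns under repeated refitting is known as model collapse \cite{Shumailov}, and Riis \cite{Riis} analyzed it for $n$-gram models. Such results do not decide our question, because a very poor estimate of $Q^*$ can be an optimal codebook. Zamir and Rose \cite{ZR24} have also stressed that NTS depends on exploring atypical codewords. The proof of Theorem 3 borrows the branching process view of tree codes \cite{Jelinek,Gallager}. Its middle phase is analogous to the frozen phase of a directed polymer on a tree \cite{DS}, a model that Merhav \cite{Merhav} connected to tree codes.

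Section \ref{sec:bg} collects the background, and Section \ref{sec:nts} describes the two algorithms at finite depth. Section \ref{sec:main} states the theorems and sketches their proofs. Section \ref{sec:toy} gives numerical examples, and Section \ref{sec:con} concludes. Full proofs are in the appendices.

\section{Background on Random Codebooks}\label{sec:bg}

Logarithms are natural. The alphabets $\cX,\cY$ are finite, and the distortion measure $\rho:\cX\times\cY\to[0,\infty)$ satisfies $\min_y\rho(x,y)=0$ for each $x$. The source $P$ is a stationary Markov chain of fixed finite order with strictly positive transition probabilities. We fix $0<d<d_{\max}=\min_y\E\rho(X_1,y)$. For a source word $x$, let $B(x)$ be the set of reproduction words of the same length whose average distortion from $x$ is at most $d$. These are the $d$-matches of $x$.

A \emph{codebook law} $C$ is a sub-probability on $\cY^L$; any missing mass represents a codeword that matches nothing. When codewords are drawn independently from $C$, the index of the first $d$-match of $x$ is geometric with mean $1/C(B(x))$. The coding rate is therefore
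\begin{equation}
r(C,x)=-\frac1L\log C(B(x))\in[0,\infty].
\end{equation}

Let $V$ be a stationary joint process whose first marginal is $P$. Write $h_V$ for entropy rates under $V$, and $I(V)=h_V(X)-h_V(X|Y)$. The rate-distortion function $R(d)$ is the infimum of $I(V)$ subject to $\E_V\rho\le d$ \cite{GNO}. The infimum is attained, by compactness and lower semicontinuity, and we call the minimizers \emph{optimal}. The function $R$ is convex, and strictly decreasing on $[0,d_{\max}]$.

We use two standard facts. The first is the strong converse \cite{Kieffer}: for fixed $\gamma>0$, codes with at most $e^{L(R(d)-\gamma)}$ words contain a $d$-match of $X\sim P$ with probability tending to zero. Applied to codes sampled from $C$, it gives
\begin{equation}\label{eq:sc}
\sup_C P\{r(C,X)\le R(d)-\gamma\}\to0\qquad\text{for every }\gamma>0.
\end{equation}
The second is an elementary change of measure. For any channel $T$ and any $z$,
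\begin{equation}\label{eq:cm}
T\big(\{y\in B(x):T(y|x)\le e^{z}C(y)\}\,\big|\,x\big)\ge\tfrac12
\quad\Longrightarrow\quad C(B(x))\ge\tfrac12e^{-z}.
\end{equation}

\section{Natural Type Selection at Finite Depth}\label{sec:nts}

Both algorithms start from $C_0=Q_0^L$, where $Q_0$ is a fixed, strictly positive distribution on $\cY$. Given $C_n$, they collect $K$ independent \emph{training words}. Each is the first $d$-match of a fresh source word among fresh codewords drawn from $C_n$. A source word that has no match is skipped; this never happens under $C_0$. The algorithms differ in how they form $C_{n+1}$.

\emph{Block NTS} \cite{ENZR}, for which $M$ divides $L$, cuts the training words into $M$-blocks. A new codeword consists of $L/M$ independent draws from the empirical distribution of these blocks.

\emph{Markov NTS} \cite[Algorithm 3]{ER} uses the transition probabilities
\begin{equation}\label{eq:ml}
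\widehat Q(y|w)=\frac{N(wy)}{\sum_{y'}N(wy')},\qquad w\in\cY^M,\ y\in\cY,
\end{equation}
where $N$ counts occurrences in the training words and $0/0=0$. We call $w$ a \emph{state}. The initial state, which is left unspecified in \cite{ER}, is also drawn from its ML estimate, the empirical distribution of the first $M$ letters of the training words.

Throughout, limits are taken in the regime
\begin{equation}\label{eq:regime}
M\to\infty,\qquad \frac LM\to\infty,\qquad \frac{\log L}{M}\to0,\qquad \frac{\log K}{M}\to a\in(0,\infty).
\end{equation}
We write ``w.h.p.'' for ``with probability tending to one''. In the theorems, $X$ is a source word independent of all training.

For Markov NTS, call a word \emph{admissible} if each of its windows of length $M+1$ occurs in the first training set. For block NTS, call it admissible if each of its $M$-blocks is a block of the first training set. By induction, every $C_n$ with $n\ge1$ is supported on admissible words, whatever depths are used later. We say that the first iteration
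\begin{itemize}
\item \emph{preserves optimality} if some codebook law $C$ supported on admissible words has $r(C,X)\to R(d)$ in probability;
\item \emph{destroys optimality} if, for some $\gamma>0$, $\sup_CP\{r(C,X)\le R(d)+\gamma\}\to0$ in probability, where the supremum is over all laws supported on admissible words.
\end{itemize}
In the second case, no number of further iterations can repair the loss.

To describe the first training set, let $U(y|x)\propto Q_0(y)e^{-\beta\rho(x,y)}$, with $\beta>0$ chosen so that the mean distortion is $d$. Let $Q_1$ be the process obtained by passing $P$ through the memoryless channel $U$, and put $\iota(u)=-\log Q_1(u)$. Positivity of the source transitions gives a constant $c_0$ such that
\begin{equation}\label{eq:add}
|\iota(uv)-\iota(u)-\iota(v)|\le c_0\qquad\text{for all words }u,v.
\end{equation}
Let $\pi_i(u)$ be the probability that a training word of the first iteration contains $u$ at position $i$.

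\medskip\noindent\textit{Lemma 1:} Fix $\eta>0$. The following hold uniformly over positions and words.
\begin{itemize}
\item[(a)] $\pi_i(u)=e^{-\iota(u)+o(M)}$ for $|u|\le M+1$. For a memoryless source, also $\pi_i(wy)/\pi_i(w)\to Q_1(y)$ for $w\in\cY^M$.
\item[(b)] W.h.p., each $u$ with $|u|\le M+1$ and $\iota(u)\le(a-\eta)M$ occurs at each position $i$ in $(1+o(1))K\pi_i(u)$ training words.
\item[(c)] For some constant $J$, w.h.p.\ each $u$ with $|u|\le M$ and $\iota(u)\ge(a+\eta)M$ has $N(u)\le JL$.
\end{itemize}
Appendix A contains the proof.

\section{Critical Depth of the Markov NTS Algorithm}\label{sec:main}

By (\ref{eq:add}), the cross-entropy rate $\Gamma(V)=\lim_n\frac1n\E_V\,\iota(Y_1^n)$ exists for every stationary $V$. Define
\begin{equation}
\am=\inf_{V\text{ optimal}}\Gamma(V),\qquad
\ab=\inf_{V\text{ optimal}}\big\{\Gamma(V)-h_V(Y|X)\big\}.
\end{equation}

\medskip\noindent\textbf{Theorem 1:} In the setting above, suppose that $R$ is not affine on any neighborhood of $d$.
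\begin{itemize}
\item[(a)] If $a<\am$, the first iteration of Markov NTS destroys optimality.
\item[(b)] If $a>\am$, the first iteration of Markov NTS preserves optimality.
\item[(c)] If $a>\ab$, the first iteration of block NTS preserves optimality.
\end{itemize}

The reason for (a) is that a Markov codebook creates new words only by switching between training words at a state that they share. Below $\am$, the states that an optimal code needs are too rare to be shared by many training words, so the chain hardly branches there. A block codebook may switch at every block boundary and needs no such coincidence. The resulting gap is positive for the classical example of a source with memory. Below, $h_2$ is the binary entropy function.

\medskip\noindent\textit{Corollary 1:} Consider the binary symmetric Markov source with flip probability $0<p<1/2$, under Hamming distortion. Let $0<d<d_c=\frac12\big(1-\sqrt{1-p^2/(1-p)^2}\big)$ and $\delta=(d_c-d)/(1-2d)$. Then Theorem 1 applies, and for every positive $Q_0$,
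\[
\am-\ab\ \ge\ h_2(d)+h_2(\delta)-h_2(d_c)\ >\ 0.
\]

Both results are proved in Appendix B. Parts (b) and (c) of Theorem 1 concern the support of the regenerated codebook. We next consider its actual rate, in the case where the algorithm has nothing to learn and only has to keep what it was given.

\medskip\noindent\textbf{Theorem 2:} Let the source be memoryless, with $R$ not affine on any neighborhood of $d$. Suppose that the optimal reproduction distribution $Q^*$ is unique and strictly positive, and that $Q_0=Q^*$. Then $\am=H(Q^*)>R(d)=\ab$, and the following hold.
\begin{itemize}
\item[(a)] Markov NTS has $r(C_1,X)\to R(d)$ in probability if $a>H(Q^*)$, and destroys optimality if $a<H(Q^*)$.
\item[(b)] Block NTS has $r(C_1,X)\to R(d)$ in probability if $a>R(d)$, and destroys optimality if $a<R(d)$.
\item[(c)] If $a>\log|\cY|$, there is $c>0$ such that Markov NTS has $r(C_n,X)\to R(d)$ in probability for every sequence $n=n(M)\le e^{cM}$.
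\end{itemize}

The proof is in Appendix C. When $Q^*$ is uniform, the thresholds in (a) and (c) coincide. An immediate and permanent loss then borders on exponentially long stability, and we now examine the border itself.

Let the source be i.i.d.\ uniform on $q\ge2$ letters, with Hamming distortion, so that $R(d)=\log q-h_2(d)-d\log(q-1)$. Write $p_\lambda$ for the Poisson distribution with mean $\lambda$, and $N_\lambda$ for a variable with this law. Put $\nu=\lambda(1-1/q)$, and for integers $1\le j\le n$ define
\begin{equation}
\chi(n,j)=\binom{n-1}{j-1}q^{1-j}(1-1/q)^{n-j},\qquad
G_s(n,j)=\sqrt{\chi(n,j)\,p_\nu(n-j)\,(n/j)^{1-s}}.
\end{equation}
Set $G_s(n,j)=0$ for $j>n$, and let $\phi(s)=2\log\|G_s\|$, with the operator norm on $\ell^2$. Finally, let
\[
H_\lambda=\E\log(1+N_\lambda)-\E\log(1+N_{\lambda/q}).
\]

\medskip\noindent\textbf{Theorem 3:} For this source, run Markov NTS from the uniform $Q_0$ in the regime (\ref{eq:regime}), with $KL/q^M\to\lambda\in(0,\infty)$. The equations
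\begin{equation}\label{eq:thr}
\sum_{i\ge1}\frac{(\lambda_1/q)^i}{i!\,\big(e^{R(d)}-q^{1-i}\big)}=\frac1{q-e^{R(d)}},\qquad\qquad H_{\lambda_2}=R(d)
\end{equation}
have unique positive solutions, and $\lambda_1<\lambda_2$.
\begin{itemize}
\item[(a)] If $\lambda<\lambda_1$, then w.h.p.\ no admissible word $d$-matches $X$, so that $r(C_n,X)=\infty$ for all $n\ge1$.
\item[(b)] If $\lambda>\lambda_1$, then in probability
\begin{equation}\label{eq:rate}
r(C_1,X)\ \to\ R_\lambda(d):=\max_{0<s\le1}\frac{R(d)-\phi(s)}{s}<\infty .
\end{equation}
\item[(c)] $R_\lambda(d)>R(d)$ for $\lambda_1<\lambda<\lambda_2$, and $R_\lambda(d)=R(d)$ for $\lambda\ge\lambda_2$.
\end{itemize}

In outline, the continuations of a state form a tree, and the occurrences of its nodes in the training words behave like Poisson particles moving down that tree. The number of paths of positive probability grows with exponent $\phi(0)$, and $H_\lambda=-\phi'(1)$ is the entropy per step of a random path. Matches exist once the former exceeds $R(d)$. They are found among typical codewords once the latter does. In between, the encoder has to wait for an atypical codeword.

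The main difficulty is that the tree picture is local, whereas codewords are much longer than $M$ and could exploit the states at which it fails. We show that there are only $e^{o(M)}$ such states. A visit to one of them nearly fixes the last $M$ letters, so these visits neither create many extra codewords nor obstruct the matching of a typical source word. Appendix D gives the details.

\section{Toy Examples}\label{sec:toy}

Take the uniform binary source at rate $1/2$ bit, that is, $d\approx0.110$. By Theorem 2, the critical depth is $2^{M/2+o(M)}$ for block NTS and $2^{M+o(M)}$ for Markov NTS. Solving (\ref{eq:thr}) numerically gives $\lambda_1\approx1.22$ and $\lambda_2\approx1.53$. With one training letter per state on average, a single Markov iteration turns the optimal codebook into one that asymptotically matches almost no source words. With two, the regenerated codebook is asymptotically optimal. At $\lambda_2$ it is optimal even though a fraction $e^{-\lambda_2/2}\approx0.47$ of all transitions have never been observed.

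For a source with memory, take $p=0.4$ and $d=0.07$ in Corollary 1. Then $d_c\approx0.127$, and the exponents $\am$ and $\ab$ differ by at least $0.16$ bit.

\section{Conclusion}\label{sec:con}

Under the assumptions of Theorems 1 and 2, the depth required by Markov NTS is set by a cross-entropy of the optimal reproduction, and block NTS saves the conditional entropy of the reproduction given the source. For the uniform source with Hamming distortion, Theorem 3 gives the exact rate after one iteration at every positive $\lambda\neq\lambda_1$. These results concern the unsmoothed ML update of \cite{ER}. We have not shown that either algorithm converges to $R(d)$ from a suboptimal start as soon as $a$ exceeds its exponent in Theorem 1. The behavior of later iterations for fixed $\lambda>\lambda_1$ also remains open.

\appendix
\section*{Appendix A - Proof of Lemma 1: Statistics of the First Training Set}

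Given the source word $x$, a training word has law $Q_0^L$ conditioned on $B(x)$. The channel $U$ is the unique minimizer of the conditional divergence from $Q_0$ under the distortion constraint. By concentration of the source type and the method of types (the conditional limit theorem, as in \cite{ZR}), the joint type lies in any fixed neighborhood of $P(x)U(y|x)$, except with probability exponentially small in $L$. Since $L/M\to\infty$, the neighborhood may shrink slowly while the exceptional probability remains $e^{-\omega(M)}$.

Given $x$ and the joint type, the reproduction letters facing each source letter are arranged uniformly at random. A window of at most $M+1$ letters is thus sampled without replacement from populations of size proportional to $L$. For a non-exceptional type, it equals $u$ with probability $(1+o(1))^{M}\prod_jU(u_j|x_{i+j-1})$. Averaging gives the first claim of (a), because $Q_1(u)\ge e^{-O(M)}$ dominates the exceptional probability. For a memoryless source the training word is exchangeable, and the same argument applied to its own type gives the second claim.

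The count in (b) is binomial with mean at least $e^{\eta M-o(M)}$, so (b) follows from the Chernoff and union bounds. A word as in (c) occurs in $J$ or more training words with probability at most $(KL\max_i\pi_i(u))^J\le e^{-J\eta M/2}$. For large $J$, this survives a union bound over $u$. \hfill$\square$

\section*{Appendix B - Proof of Theorem 1: The Critical Exponent}

In the remaining appendices, $R$ without an argument means $R(d)$.

\medskip\noindent\emph{Part (a): counting.} Choose $\eta>0$ and $\delta\in(0,1/2)$ with $a'=(a+\eta)/(1-\delta)<\am$. Choose $\epsilon\in(0,1)$ with $\epsilon\log|\cY|<R$. Put $k=\lfloor\delta M\rfloor$ and $m=M-k$. Call $u\in\cY^m$ \emph{common} if $\iota(u)<(a+\eta)M$.

Cut a codeword, after its first $M$ letters, into blocks of length $k$ and a shorter remainder. Call a block \emph{free} if the $m$ letters before it form a common word. In an admissible word, a block together with these $m$ letters occurs in the training set. By Lemma 1(c), a block that is not free therefore has at most $JL$ possible values given the preceding letters. So w.h.p.\ the number of admissible words with at most $\epsilon L/k$ free blocks is at most
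\[
2^{L/k}\,|\cY|^{\epsilon L+2M}\,(JL)^{L/k}=e^{L(\epsilon\log|\cY|+o(1))}.
\]
By the strong converse, these words match $X$ with vanishing probability.

Since $k\lceil m/k\rceil\le M$, every other admissible word contains $\lfloor\epsilon L/M\rfloor$ disjoint common windows. Let $\mathcal F$ be the set of all words with this last property; it does not depend on the training set. It remains to find $\gamma>0$ with
\begin{equation}\label{eq:F}
\sup_CP\big\{C(B(X)\cap\mathcal F)\ge e^{-L(R+\gamma)}\big\}\to0 .
\end{equation}

\noindent\emph{Part (a): compactness.} Suppose that (\ref{eq:F}) fails for every $\gamma$. Pass to a diagonal subsequence and sample codewords from the offending laws. This gives codes contained in $\mathcal F$, of size at most $e^{L(R+o(1))}$, that match a set of source words of probability $e^{-o(L)}$.

Assign a matching codeword to each of these source words, and mark $\lfloor\epsilon L/M\rfloor$ disjoint common windows in it. There are $e^{o(L)}$ possible placements of the windows, so one placement is used on an event of probability $e^{-o(L)}$. Let $X'$ be the source word conditioned on that event, $Y'$ its codeword, and $S$ the union of the marked windows. The set $S$ is deterministic, and $|S|/L\to\alpha=\epsilon(1-\delta)\in(0,1)$.

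View $(X',Y')$ from a uniformly chosen position in $S$, and from one outside $S$. Along a further subsequence, the two laws converge weakly to processes $V'$ and $V''$. Both are stationary, since $S$ consists of $o(L)$ intervals. Under $P$, the frequency of any fixed word over $S$, or over its complement, concentrates with deviation probabilities exponentially small in $L$. Such concentration survives the conditioning. Hence both limits have first marginal $P$, and $H(X')=Lh(P)+o(L)$, where $h(P)$ is the entropy rate of the source. In particular,
\[
H(X'|Y')\ge L\big(h(P)-R-o(1)\big).
\]
For an upper bound, fix $t$ and cut each interval of $S$ and of its complement into $t$-blocks. Use subadditivity, average over the $t$ offsets, and apply concavity of conditional entropy. This yields
\[
\limsup\frac1LH(X'|Y')\le\frac\alpha tH_{V'}(X_1^t|Y_1^t)+\frac{1-\alpha}tH_{V''}(X_1^t|Y_1^t).
\]
Letting $t\to\infty$ gives $\alpha I(V')+(1-\alpha)I(V'')\le R$. The distortions $d',d''$ of $V',V''$ satisfy $\bar d:=\alpha d'+(1-\alpha)d''\le d$, so
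\[
R(d)\le R(\bar d)\le\alpha R(d')+(1-\alpha)R(d'')\le\alpha I(V')+(1-\alpha)I(V'')\le R(d).
\]
Equality holds throughout. Strict monotonicity gives $\bar d=d$. If $d'\ne d''$, then $R$ would be affine near $d$. Hence $d'=d$ and $V'$ is optimal.

Finally, apply (\ref{eq:add}) to the $t$-blocks inside the marked windows, again averaging over offsets. These windows are common, so $\frac1t\E_{V'}\iota(Y_1^t)\le a'+c_0/t$. Thus $\Gamma(V')\le a'<\am$, a contradiction.

\medskip\noindent\emph{A test channel.} Let $V$ be optimal and $\epsilon>0$, and put $\Delta=\Gamma(V)-h_V(Y)$. Take the channel $V(y_1^t|x_1^t)$ for a large $t$. With a small probability, replace its output by a zero-distortion reproduction, so that the mean distortion falls strictly below $d$. Let $T_n$ apply this channel independently to the successive $t$-blocks of a word of length $n$, filling any remainder with a fixed letter. Let $\bar Q_n$ be the product of the output laws of these blocks, with the same filling.

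The input-output pairs of blocks form a finite irreducible aperiodic Markov chain. Take $t$ large and then the replacement probability small. By (\ref{eq:add}) and exponential concentration, there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:test}
\begin{gathered}
Y\in B(X),\qquad \log\frac{T_n(Y|X)}{\bar Q_n(Y)}\le n(R+\epsilon),\\
\iota(Y)\le n(\Gamma(V)+\epsilon),\qquad \iota(Y)+\log\bar Q_n(Y)\le n(\Delta+\epsilon).
\end{gathered}
\end{equation}
The bound on $\iota$ holds in the same way for any given window of length $n$ in a longer output.

\medskip\noindent\emph{Part (b).} Choose $V$ and $\epsilon$ with $\Gamma(V)+2\epsilon<a$. Since $Le^{-cM}\to0$, w.h.p.\ every $(M+1)$-window of the output of $T_L$ has $\iota\le(M+1)(\Gamma(V)+\epsilon)$. By Lemma 1(b), the output is then admissible. Let $C$ be the restriction of $\bar Q_L$ to admissible words. By (\ref{eq:cm}) and (\ref{eq:test}), w.h.p.\ $r(C,X)\le R+2\epsilon$. Let $\epsilon\to0$ slowly and use (\ref{eq:sc}).

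\medskip\noindent\emph{Part (c).} Since $\Gamma(V)-h_V(Y|X)=R+\Delta$, we can choose $V$ and $\epsilon$ with $R+\Delta+4\epsilon<a$. Let $\mathcal G\subset\cY^M$ be defined by the last inequality of (\ref{eq:test}) with $n=M$. Whenever the first block $y$ of a training word lies in $\mathcal G$, retain it independently with probability
\[
\frac{e^{M(R+2\epsilon)}\,\bar Q_M(y)}{K\pi_1(y)} .
\]
This is at most one by Lemma 1(a). By Markov's inequality, w.h.p.\ at most $e^{M(R+3\epsilon)}$ blocks are retained.

By (\ref{eq:cm}) and (\ref{eq:test}), all source blocks $x$ outside a set of probability $2e^{-cM}$ satisfy $\bar Q_M(\mathcal G\cap B(x))\ge\frac12e^{-M(R+\epsilon)}$. Such a block has no retained match with probability at most $\exp(-e^{\epsilon M}/2)$. So w.h.p.\ all $L/M$ blocks of $X$ have a retained match. Drawing blocks independently and uniformly from the retained ones then gives rate at most $R+3\epsilon$. Conclude as in (b). \hfill$\square$

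\medskip\noindent\emph{Proof of Corollary 1.} Gray \cite{Gray} showed that $R(d)=h_2(p)-h_2(d)$ for $d\le d_c$. This function is strictly convex. For an optimal $V$ and $Z=X\oplus Y$, we get $H(Z_0|Z_{-\infty}^{-1},Y)=h_2(d)$ with $\E Z_0\le d$. Hence $Z$ is i.i.d.\ Bernoulli$(d)$ and independent of $Y$. The channel matrix is invertible, so $V$ is unique.

The same reasoning at $d_c$ gives $X=Y'\oplus Z'\oplus Z$, where the three processes are independent, and $Z'$ and $Z$ are i.i.d.\ Bernoulli$(\delta)$ and Bernoulli$(d)$. The optimal reproduction at $d$ is therefore $Y=Y'\oplus Z'$. Thus
\[
\am-\ab=h_V(Y|X)\ge H(Z'_0\,|\,Z'_0\oplus Z_0)=h_2(d)+h_2(\delta)-h_2(d_c).
\]
This conditional entropy is positive because neither noise is degenerate. \hfill$\square$

\section*{Appendix C - Proof of Theorem 2: Regeneration at the Optimum}

Here $U$ is the optimal test channel, and $Q_1$ is i.i.d.\ with marginal $Q^*$. For a memoryless source $I(V)\ge I(X_1;Y_1)$, so every optimal $V$ has $Y_1\sim Q^*$. Hence $\Gamma(V)=H(Q^*)\ge h_V(Y)$, with equality for the memoryless $V$. This gives $\am=H(Q^*)$ and $\ab=R$. They differ because $U$ is strictly positive.

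The negative part of (a) is Theorem 1(a). The negative part of (b) follows from the strong converse, since block NTS has at most $(KL)^{L/M}=e^{L(a+o(1))}$ admissible words.

For the positive parts, take a memoryless channel $T$ close to $U$, with mean distortion below $d$, such that
\[
\E\log\frac{T(Y_1|X_1)}{Q^*(Y_1)}<R+\epsilon,\qquad \E\,\iota(Y_1)<H(Q^*)+\epsilon .
\]
If $H(Q^*)+2\epsilon<a$, then w.h.p.\ Lemma 1(b) applies to all windows of lengths $M$ and $M+1$ in the output $Y$ of $T$. With Lemma 1(a), this gives $C_1(Y)=C_0(Y)e^{o(L)}$ for Markov NTS. Now (\ref{eq:cm}) and (\ref{eq:sc}) prove (a).

By (\ref{eq:cm}), all $x\in\cX^M$ outside a set of exponentially small probability satisfy $Q_1(B(x))\ge\frac12e^{-M(R+\epsilon)}$. Suppose that $R+2\epsilon<a$, and apply Lemma 1(a) and the Chernoff bound at each block position. W.h.p., the empirical block distribution gives mass at least $e^{-M(R+2\epsilon)}$ to $B(x)$ for all such $x$. Multiplying over the $L/M$ blocks of $X$ proves (b).

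Part (c) is the monotonicity argument for the EM algorithm \cite{DLR}, with a sampling error. Put $\eta=(a-\log|\cY|)/4$ and $\tau=L\log(KL)=e^{o(M)}$. For large $M$, every positive value $C_n(y)$ is at least $e^{-\tau}$. Define $f_n(x)=\min\{Lr(C_n,x),\tau\}$, and let $F_n$ be its average over the source.

Condition on $C_n$, and let $\widetilde C$ be the law of a training word. Let $\overline C$ be the chain fitted to the expected counts. It maximizes the expected log-likelihood, so $\E_{\widetilde C}\log(\overline C/C_n)\ge0$.

Call a transition or an initial state \emph{heavy} if its expected count per training word is at least $|\cY|^{-M-1}e^{-\eta M}$. Let $\mathcal H$ be the set of words whose initial state and transitions are all heavy. Then $\widetilde C(\mathcal H^c)\le2e^{-\eta M}$. Each count is a sum of $K$ independent terms in $[0,L]$. By the Chernoff bound, all heavy counts and their denominators in (\ref{eq:ml}) have relative error at most $e^{-\eta M}$, except with probability $\exp(-e^{\eta M-o(M)})$. Outside this exceptional event, $C_{n+1}\ge\overline C\exp(-O(Le^{-\eta M}))$ on $\mathcal H$.

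Let $g=\log(C_{n+1}/C_n)$ on $\mathcal H$, and $g=0$ elsewhere. Then $|g|\le\tau$. Since also $\log(\overline C/C_n)\le\tau$ on the support of $\widetilde C$, we get $\E_{\widetilde C}\,g\ge-e^{-\eta M+o(M)}$.

If $x$ has a match under $C_n$, let $C^x$ be $C_n$ conditioned on $B(x)$, and put $\delta_x=C^x(\mathcal H^c)$. We claim that
\[
f_n(x)-f_{n+1}(x)\ge\E_{C^x}\,g-4\tau\delta_x .
\]
For $\delta_x>1/2$ this is trivial. For $\delta_x\le1/2$, Jensen's inequality bounds the left side below by $\log(1-\delta_x)+\E_{C^x}[g\,|\,\mathcal H]$, which implies the claim. If $x$ has no match, then $f_n(x)\ge f_{n+1}(x)$.

Averaging over $x$ gives $F_{n+1}\le F_n+e^{-\eta M+o(M)}$. Hence w.h.p.\ $F_n\le F_0+o(1)$ for all $n\le e^{\eta M/2}$. Moreover $F_0/L\to R$, since $r(C_0,X)$ is bounded and converges to $R$ in probability. Together with (\ref{eq:sc}), this proves (c). \hfill$\square$

\section*{Appendix D - Proof of Theorem 3: Particles on a Tree}

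We use the convention $0^s=0$ for all $s$, so that sums of powers count only positive terms.

\medskip\noindent\emph{Step 1: the ideal tree.} Consider a $q$-ary tree in which every particle moves independently to a uniformly chosen child, and every non-root node also receives a Poisson$(\nu)$ number of new particles. An edge taken by $j$ of the $n$ particles at a node has weight $j/n$. The weight $W(v)$ of a node is the product of the weights on its path from the root. A node with exactly one particle is called \emph{single}.

If the root has $n\geq1$ particles, the expected sum of $W(v)^s$ over the nodes at depth $t$ that have $n'$ particles is $A_s^t(n,n')$, where
\[
A_s(n,n')=\sum_{j\ge1}\chi(n,j)\,(n/j)^{1-s}\,p_\nu(n'-j).
\]
Put $\mu=\lambda/q$ and $D(n)=\sqrt{p_\lambda(n-1)\,n^{s-1}}$. The Poisson thinning identity
\begin{equation}\label{eq:thin}
p_\lambda(n-1)\chi(n,j)=p_\mu(j-1)p_\nu(n-j)
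\end{equation}
shows that $(G_sG_s^{\mathsf T})(n,n')=D(n)A_s(n,n')/D(n')$.

We have $\sum_j\chi(j+i,j)=q/(q-1)$ and $1\le(j+i)/j\le1+i$. The squared Hilbert--Schmidt norm of $G_s$ is thus at most $\frac q{q-1}\E(1+N_\nu)^{|1-s|}$. In this norm, $G_s$ is analytic in $s$ and continuous in $\lambda$. The operator $G_sG_s^{\mathsf T}$ is compact and self-adjoint, and all its entries are positive. Its top eigenvalue $e^{\phi(s)}$ is therefore simple, with a positive eigenvector. It follows that $\phi$ is real analytic in $s$, is continuous in $\lambda$, and satisfies
\begin{equation}\label{eq:lap}
A_s^t(1,1)=e^{t\phi(s)+O(1)}\qquad\text{for each real }s .
\end{equation}
By (\ref{eq:lap}), $\phi$ is convex and nonincreasing. At $s=1$, identity (\ref{eq:thin}) shows that $\sqrt{p_\lambda(n-1)}$ and $\sqrt{p_\mu(j-1)}$ are positive singular vectors with singular value one. Hence $\phi(1)=0$, and first-order perturbation gives
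\[
-\phi'(1)=\sum_{n,j}p_\lambda(n-1)\chi(n,j)\log(n/j)=H_\lambda .
\]

We also need a bound on the row sums $m_t(n)=\sum_{n'}A_s^t(n,n')$ for $s\in[0,1]$ and $t\ge1$:
\begin{equation}\label{eq:row}
m_t(n)\le c_1\,n\,t\,e^{t\phi(s)},
\end{equation}
with $c_1$ locally bounded in $\lambda$. By the similarity above, $\bar m_t:=\sum_{n\ge1}p_\lambda(n)m_t(n)\le\|p_\lambda/D\|_2\|D\|_2\,e^{t\phi(s)}$. Now condition on the trajectories of the $n$ initial particles. At most $n$ paths stay on these trajectories until depth $t$. Every other path leaves them at a first node, and there are at most $nq$ such nodes at each depth. The occupancy of such a node is Poisson with mean at most $\lambda$, so its law is pointwise at most $e^\lambda p_\lambda$. Since weights are at most one, $m_t(n)\le n+nqe^\lambda\sum_{i<t}\bar m_i$. As $\phi(s)\ge0$, this proves (\ref{eq:row}).

\medskip\noindent\emph{Step 2: the thresholds.} Let $\Lambda=e^{\phi(0)}\in[1,q]$. Let $\Pi(j,\cdot)$ be the law of a Binomial$(j+N_\nu,1/q)$ variable. By (\ref{eq:thin}),
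\[
(G_0^{\mathsf T}G_0)(j,j')=q\,\Pi(j,j')\sqrt{p_\mu(j)/p_\mu(j')}.
\]
If $\psi\in\ell^2$ is the positive top eigenvector of this operator, then $f_j=\psi_j\sqrt{p_\mu(j)}$ satisfies $q\sum_{j\ge1}f_j\Pi(j,j')=\Lambda f_{j'}$ for $j'\ge1$. In terms of the entire function $\Phi(v)=e^{\mu v}\sum_{j\ge1}f_j(1-v)^j$, this reads
\[
\Lambda\Phi(v)=q\,\Phi(v/q)-c_2e^{\mu v},\qquad c_2=q\sum_{j\ge1}f_j\Pi(j,0)>0 .
\]
The Taylor coefficients of $\Phi$ thus satisfy $(q^{1-i}-\Lambda)\Phi_i=c_2\mu^i/i!$. In particular $1<\Lambda<q$, and $\Phi(1)=0$ becomes
\[
\sum_{i\ge1}\frac{\mu^i}{i!\,(\Lambda-q^{1-i})}=\frac1{q-\Lambda}.
\]
The left side decreases in $\Lambda$, and increases from $0$ to $\infty$ in $\mu$. The right side increases in $\Lambda$. Hence $\lambda_1$ exists and is unique, and $\phi(0)-R$ has the sign of $\lambda-\lambda_1$.

Next, $\lambda\frac{d}{d\lambda}\E\log(1+N_\lambda)=\E[N_\lambda\log(1+1/N_\lambda)]$, with the value $0$ at $N_\lambda=0$. This increases strictly in $\lambda$. So $H_\lambda$ increases strictly from $0$ to $\log q$, and $\lambda_2$ exists and is unique.

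Convexity gives $\phi(0)\ge H_\lambda$. Equality would make $\phi(s)=(1-s)H_\lambda$ on $[0,1]$, and hence on the whole line by analyticity. That contradicts $\phi(s)\ge2\log G_s(1,1)=-\nu$. Thus $\lambda_1<\lambda_2$. Finally, by convexity, $\phi(s)\ge(1-s)R$ holds on $(0,1]$ if and only if $H_\lambda\ge R$. This proves (c).

\medskip\noindent\emph{Step 3: Poisson approximation.} By symmetry, the first training words are independent and uniform on $\cY^L$. Fix a depth $\ell=O(\sqrt M)$. For a state $w$, let $\cT_w$ be the tree of depth $\ell$ whose node $y_1^j$ carries the state $w_{j+1}^My_1^j$. The particles at a node are the occurrences of its state in the training words. A particle moves to the child given by the next letter, and \emph{dies} if its word ends. We also record which root particles begin their words. An edge is weighted by the fraction of surviving particles that take it, which is exactly (\ref{eq:ml}).

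Every state in $\cT_w$ contains the \emph{core} $w_{\ell+1}^M$. Mark each occurrence of the core by its position within its word and by the $\ell$ letters on either side, padding the words with independent uniform letters where needed. Then $\cT_w$ is a function of this marked point process. Let $\cT$ be the same function of a Poisson process with the same intensity.

Under this intensity, the position and the flanking letters are independent and uniform. So the law of $\cT$ does not depend on $w$, and it has the following description.
\begin{itemize}
\item The root has a Poisson number of particles with mean $K(L-M+1)q^{-M}\to\lambda$.
\item Each other node receives a Poisson number of new particles with mean $\nu_M=Kq^{-M}\big((L-M)(1-1/q)+1\big)\to\nu$.
\item Particles evolve independently. At each step a particle dies with conditional probability at most $2/L$, and otherwise moves to a uniform child.
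\end{itemize}
Given the history down to some depth, the subtrees rooted at that depth are independent. Each occupancy is Poisson with bounded mean, so the probability that any occupancy exceeds $M$ is $o(q^{-M})$.

Let $\xi$ be the number of occurrences of the core in one training word. Compare the marked process of that word with a process that has the same intensity and at most one point. Their total variation distance is at most $\E[\xi(\xi-1)]$. The latter process is in turn within $(\E\xi)^2\le L^2q^{2\ell-2M}$ of the Poisson process. Two distinct positions, overlapping or not, carry the same string of length $M-\ell$ with probability $q^{\ell-M}$. Hence $\sum_w\E[\xi(\xi-1)]\le L^2q^{2\ell-M}$. Summing over the $K$ words gives
\begin{equation}\label{eq:tv}
\sum_{w\in\cY^M}d_{\mathrm{TV}}(\cT_w,\cT)\le2KL^2q^{2\ell-M}=e^{o(M)} .
\end{equation}
By Markov's inequality, we obtain the following principle.
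\begin{quote}
$(\ast)$ If a property fails for $\cT$ with probability $O(q^{-M})$, then w.h.p.\ it fails for $\cT_w$ at only $e^{o(M)}$ states $w$.
\end{quote}

\noindent\emph{Step 4: the converse.} Fix $s\in[0,1]$. Put $b=\lfloor M^{1/4}\rfloor$ and $\ell=k=b^2$. In $\cT$, let $Z_j$ be the sum of $W(v)^s$ over the nodes at depth $j$ whose paths have all occupancies at most $M$.

Consider a node with $n\le M$ particles, of which $j\ge1$ move to a given child and $i$ die. The edge weight is $j/(n-i)\le2^ij/n$. After summing over $i$, the contribution of $j$ to the expected $s$-th power of this weight is at most
\[
\binom njq^{-j}\Big(1-\frac1q+\frac4L\Big)^{n-j}(j/n)^s .
\]
So the one-step conditional means are at most $(1+8/L)^M=1+o(1)$ times those of the ideal tree with $\nu_M$ in place of $\nu$. Now use (\ref{eq:row}) and continuity in $\lambda$. Given the history down to depth $j$, the variable $Z_{j+b}$ is a sum of independent terms in $[0,q^b]$, with total mean at most $\theta Z_j$, where $\theta=e^{b(\phi(s)+o(1))}\ge1$. The Chernoff bound gives $Z_{j+b}\le2\theta Z_j+q^bM^2$, except with probability $e^{-M^2}$. After $b$ such stages,
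\[
Z_k\le(2\theta)^b(1+bq^bM^2)=e^{k(\phi(s)+o(1))} .
\]
Extend $\widehat Q$ to strings by multiplying transition probabilities. By $(\ast)$, w.h.p.\ we have $\sum_{y\in\cY^k}\widehat Q(y|w)^s\le e^{k(\phi(s)+o(1))}$ for all $w$ outside a set $\cB$ of size $e^{o(M)}$.

Let $\Sigma_i=\sum_{w\in\cY^M}\sum_{y\in\cY^{ik}}\widehat Q(y|w)^s$ and $g=\lfloor M/k\rfloor$. For $i\le g$ we have $\Sigma_i\le q^{2M}$. If the current state lies in $\cB$, then the last $gk$ letters have at most $|\cB|$ possible values. Hence, for $i\ge g$,
\[
\Sigma_{i+1}\le e^{k(\phi(s)+o(1))}\,\Sigma_i+|\cB|\,q^k\,\Sigma_{i-g} .
\]
Here $|\cB|q^k=e^{o(M)}$, $(g+1)k\ge M$ and $\phi(s)\ge0$. For fixed $\epsilon>0$ and large $M$, induction therefore gives $\Sigma_i\le q^{2M}e^{ik(\phi(s)+\epsilon)}$.

A given word matches $X$ with probability at most $e^{-LR}$. For $s=0$, we have shown that w.h.p.\ there are at most $e^{L(\phi(0)+2\epsilon)}$ admissible words, and this proves (a). For $0<s\le1$, w.h.p.
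\[
\E_X\,C_1(B(X))^s\le e^{-LR}\sum_yC_1(y)^s\le e^{L(\phi(s)-R+2\epsilon)} .
\]
By Markov's inequality, w.h.p.\ $r(C_1,X)\ge(R-\phi(s)-3\epsilon)/s$. This is the lower bound in (\ref{eq:rate}).

\medskip\noindent\emph{Step 5: matching paths in the tree.} Put $\sigma(s)=-\phi'(s)$ and $S(s)=\phi(s)+s\sigma(s)$. Fix $s\in[0,1]$ with $S=S(s)>R$, and write $\sigma=\sigma(s)$. Convexity gives $\sigma\ge S$. Choose $d'<d$ and $\epsilon>0$ such that $R'=R(d')$ satisfies $R'+4\epsilon<S$.

Start the ideal tree from a single root. By (\ref{eq:lap}) at parameters near $s$ and the Chernoff bound, all but a vanishing fraction of $A_s^t(1,1)$ comes from nodes with $|\frac1t\log W+\sigma|\le\epsilon$. For large $t$, the expected number of such single nodes at depth $t$ is thus at least $e^{t(S-2\epsilon)}$. By symmetry, this expectation is spread evenly over the $q^t$ nodes.

For $x\in\cX^t$, call those of these nodes that lie within distortion $d'$ of $x$ the \emph{$x$-offspring} of the root. Their expected number is at least $e^{t(S-R'-3\epsilon)}$ for large $t$. Put $\vartheta=e^{t(S-R'-4\epsilon)}$, and fix $t$ so large that $\vartheta\ge2$ and this expectation is at least $3\vartheta$.

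In $\cT$, the conditional law of the first $t$ levels below a single node converges in total variation to the ideal law, uniformly in the history. For large $M$ its number of $x$-offspring, which is at most $q^t$, thus has mean at least $2\vartheta$. By Hoeffding's inequality, there is a constant $c>0$ such that
\begin{equation}\label{eq:grow}
\Pr\{n\text{ single nodes at one depth have fewer than }\vartheta n\ x\text{-offspring}\mid\text{history}\}\le e^{-cn}.
\end{equation}

Choose multiples $k_0\sim\log^2M$ and $k\sim\sqrt M$ of $t$, and let $\ell=k+k_0$. Call a node \emph{rich} if paths of positive weight lead from it to at least $M^2$ single nodes $k_0$ levels below. In the trees $\cT_w$, richness depends only on the state that the node carries. By repeated use of (\ref{eq:grow}), a single node is rich with conditional probability at least $\kappa=\prod_{i\ge0}(1-e^{-c2^i})>0$.

Suppose that the root is rich, and fix $x\in\cX^k$. Starting from $M^2$ single nodes of positive weight at depth $k_0$, apply (\ref{eq:grow}) along the remaining $t$-blocks of $x$. This yields at least $M^2\vartheta^{(k-k_0)/t}$ single nodes at depth $k$. By Hoeffding's inequality again, at least a fraction $\kappa/2$ of them are rich. The total failure probability, over all stages and all $x$, is $e^{-\Omega(M^2)}$. If all occupancies are at most $M$, each of these nodes has weight at least $M^{-k_0}e^{-(k-k_0)(\sigma+\epsilon)}$.

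Put $\bar r=R'+\sigma-S+6\epsilon$. By $(\ast)$, w.h.p.\ every rich state $w$ outside a new exceptional set $\cB$, of size $e^{o(M)}$, has the following property.
\begin{quote}
$(\ast\ast)$ For every $x\in\cX^k$, the strings $y\in\cY^k$ that differ from $x$ in at most $d'k+k_0$ places and lead from $w$ to a rich state have total probability at least $e^{-k\bar r}$ under $\widehat Q(\cdot|w)$.
\end{quote}

\noindent\emph{Step 6: avoiding the exceptional states.} Let $m=\lfloor M/2\rfloor$, and let $\cB'$ be the set of all $m$-windows of members of $\cB$. Then $|\cB'|=e^{o(M)}$.

We first find a starting state. Let $N_0$ be the number of rich states that begin a training word. The root of $\cT$ is single, with its particle at the start of a word, with probability $(1+o(1))Kq^{-M}e^{-\lambda}$. Given this, it is rich with probability at least $\kappa$. By (\ref{eq:tv}), $\E N_0\ge q^Me^{-o(M)}$. Changing one training word changes $N_0$ by at most $Lq^{O(k_0)}$, so the Efron--Stein inequality gives $\operatorname{Var}N_0\le q^Me^{o(M)}$. Hence w.h.p.\ $N_0>|\cB'|q^{M-m}$. There is then a rich state $w$, of initial probability at least $1/K$, whose last $m$ letters do not form a word of $\cB'$.

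Extend $X$ by fewer than $k$ independent letters, so that the part after its first $M$ letters consists of whole $k$-blocks. The probability that some $m$-window of this word is within distortion $d$ of a member of $\cB'$ is at most $2L|\cB'|e^{-mR}\to0$. Assume that there is no such window.

Starting from $w$, apply $(\ast\ast)$ to the successive blocks of $X$. No state reached in this way lies in $\cB$. Indeed, after $i$ blocks with $ik\le M-m$, the state still contains the last $m$ letters of $w$. After more blocks, its last $m$ letters are within distortion $d'+o(1)\le d$ of a window of $X$. In both cases it has an $m$-window outside $\cB'$. So $(\ast\ast)$ applies at every stage.

The resulting words, truncated to length $L$, differ from $X$ in at most $M+(d'+o(1))L\le dL$ places. Their total probability is at least $K^{-1}e^{-L\bar r}$, and $\log K=o(L)$. Letting $\epsilon\downarrow0$ and $d'\uparrow d$, we conclude that w.h.p.
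\[
r(C_1,X)\le R+\sigma(s)-S(s)+o(1)\qquad\text{for each fixed }s\in[0,1]\text{ with }S(s)>R .
\]

Now let $\lambda>\lambda_1$, so that $S(0)=\phi(0)>R$. If $S>R$ on all of $[0,1]$, take $s=1$, where $\sigma=S$; the bound is $R$. Otherwise let $s$ increase to the smallest $s^*\in(0,1]$ with $S(s^*)=R$; the bound tends to $\sigma(s^*)=(R-\phi(s^*))/s^*$. In both cases the bound is one of the values maximized in (\ref{eq:rate}). With Step 4, this proves (b). \hfill$\square$

\end{document}
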